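# Counting AGM Base Revisions in Horn, Krom and Affine Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Falakh, Rudolph and Sauerwald showed that AGM base revision in any monotonic logic is minimization with respect to a total, possibly non-transitive, relation on worlds. Over $n$ atoms, a total relation takes $\Theta(4^n)$ bits to write down, while a total preorder takes $\Theta(n2^n)$. We ask how much of this extra freedom revision operators use.

Fix a prior base with exactly one model. We prove that in Horn logic there are $2^{\Theta(4^n/\sqrt n)}$ semantically different ways of revising it according to the AGM postulates, so almost none comes from a total preorder. Identifying one takes $\Theta(4^n/\sqrt n)$ revision queries in the worst case, even if it is promised to come from a total preorder. In Krom logic and in affine logic, the logarithm of the count lies between $2.6^n$ and $3.997^n$ for large $n$.

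## 1 Introduction

An agent who receives information that contradicts her beliefs has to decide what to give up. The postulates of Alchourrón, Gärdenfors and Makinson (AGM) [1] constrain this decision without determining it. For propositional logic, Katsuno and Mendelzon (KM) [15] identified what remains to be chosen: a total preorder on the worlds for each prior base. Their theorem therefore also says how much information is needed to specify a rational way of revising.

In weaker logics, total preorders do not suffice. Delgrande and Peppas [4] found operators for Horn logic that satisfy the postulates and yet have cyclic preferences. Falakh, Rudolph and Sauerwald [11, 12] accommodated such operators in every monotonic logic by replacing transitivity with conditions on minimal elements. They also described the logics in which non-transitive relations are needed.

These results leave open how many operators are gained. The non-transitive ones might be a few exceptions, or they might need nearly all the information a total relation can hold. In this paper, we count them. We call the behaviour of an AGM operator on a fixed prior base a *policy*. For $n$ atoms and a prior base with exactly one model, the picture is as follows. The last row is a consequence of KM's theorem.

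| Logic | $\log_2$ of the number of policies |
|---|---|
| literals only | $(3+o(1))^n$ |
| Horn | $\Theta(4^n/\sqrt n)$ |
| Krom; affine | between $2.6^n$ and $3.997^n$ for large $n$ |
| full propositional | $\Theta(n2^n)$ |

Our contributions, each for prior bases with exactly one model, are these:

- We determine up to a constant factor how many bits describe a Horn policy and how many revision queries identify it. The result also covers Horn clauses of bounded width $k\ge2$ and the logic of literals and implications between atoms.
- We show that Krom and affine policies need exponentially more bits than total preorders and exponentially fewer than Horn policies.
- We deduce that almost all policies in these logics are non-transitive. Moreover, any rule that produces all Horn policies by combining total preorders needs $\Omega(2^n/n^{3/2})$ of them.

## 2 Preliminaries

We use the setting of [11], with finitely many worlds. A logic $\mathbb L=(\mathcal L,\Omega,\models)$ has sentences $\mathcal L$, worlds $\Omega$ and a satisfaction relation. A *base* $\Gamma$ is a finite set of sentences, and $[\![\Gamma]\!]$ is its set of models. A base is *complete* if it has exactly one model.

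Sets of the form $[\![\Gamma]\!]$ are *definable*. They include $\Omega$ and are closed under intersection. Hence any two worlds $x,y$ lie in a least definable set, their *closure* $\langle x,y\rangle$.

For a total relation $\preceq$ on $\Omega$, we write $x\prec y$ if $y\not\preceq x$. We let $\min(X,\preceq)$ be the set of all $x\in X$ with $x\preceq y$ for every $y\in X$.

In a *fragment* over $n$ atoms, the sentences are propositional formulas and include all literals. A world is viewed as a set of atoms or as a vector in $\mathbb F_2^n$. Every singleton is definable. We use Schaefer's description [19] of the definable sets in three fragments:

- In *Horn logic* (clauses with at most one positive literal), they are the sets closed under $x\cap y$.
- In *Krom logic* (clauses with at most two literals), they are the sets closed under the coordinatewise majority $\operatorname{maj}(x,y,z)$.
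- In *affine logic* (linear equations over $\mathbb F_2$), they are the sets closed under $x+y+z$.

A *chain* is a set of worlds totally ordered by inclusion. Logarithms are binary, $h$ is the binary entropy function, and $\binom{k}{\le r}=\sum_{i\le r}\binom ki$. We use the standard estimates
$$\binom{k}{\le\gamma k}\le 2^{h(\gamma)k}\le 2^k e^{-2(1/2-\gamma)^2k}\qquad(0\le\gamma\le\tfrac12),\tag{1}$$
as well as $\binom kj\ge 2^{h(j/k)k}/(k+1)$ and $\binom{k}{\lfloor k/2\rfloor}\le 2^k/\sqrt{k+1}$.

## 3 Revision Policies

An *AGM operator* maps two bases $\mathcal K,\Gamma$ to a base $\mathcal K\circ\Gamma$, subject to the following postulates [11].

- (G1) $\mathcal K\circ\Gamma\models\Gamma$.
- (G2) If $\mathcal K\cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\cup\Gamma$.
- (G3) If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- (G4) If $\mathcal K_1\equiv\mathcal K_2$ and $\Gamma_1\equiv\Gamma_2$, then $\mathcal K_1\circ\Gamma_1\equiv\mathcal K_2\circ\Gamma_2$.
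- (G5) $(\mathcal K\circ\Gamma_1)\cup\Gamma_2\models\mathcal K\circ(\Gamma_1\cup\Gamma_2)$.
- (G6) If $(\mathcal K\circ\Gamma_1)\cup\Gamma_2$ is consistent, then $\mathcal K\circ(\Gamma_1\cup\Gamma_2)\models(\mathcal K\circ\Gamma_1)\cup\Gamma_2$.

The postulates do not relate inequivalent prior bases, so we study one prior base at a time.

**Definition 1 (policy).** A *policy* for $\mathcal K$ is a function $c$ from nonempty definable sets to nonempty definable sets such that:

- (P1) $c(X)\subseteq X$.
- (P2) $c(X)=X\cap[\![\mathcal K]\!]$ whenever this set is nonempty.
- (P3) If $Y\subseteq X$ and $c(X)\cap Y\ne\emptyset$, then $c(Y)=c(X)\cap Y$.

A policy is *transitive* if there is a total preorder $\le$ with $c(X)=\min(X,\le)$ for all $X$.

Policies are exactly the maps $[\![\Gamma]\!]\mapsto[\![\mathcal K\circ\Gamma]\!]$ induced by AGM operators on consistent inputs. Indeed, (P3) restates (G5) and (G6). Conversely, a policy extends to an AGM operator by using full meet revision for each $\mathcal K'\not\equiv\mathcal K$, which returns $\mathcal K'\cup\Gamma$ if this is consistent and $\Gamma$ otherwise.

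**Definition 2 (bits, queries).** We let $\operatorname{bits}(\mathbb L,\mathcal K)$ be the logarithm of the number of policies for $\mathcal K$. A *query* to an unknown policy $c$ submits a nonempty definable set $X$ and receives $c(X)$. We let $\operatorname{queries}(\mathbb L,\mathcal K)$ be the least worst-case number of queries with which a deterministic adaptive procedure identifies $c$.

There are at most $N^N$ total preorders on $N$ worlds. Hence a fragment has at most $2^{n2^n}$ transitive policies.

In full propositional logic, KM's theorem identifies the policies for a complete $\mathcal K$ with the total preorders on the other $2^n-1$ worlds, so $\operatorname{bits}=\Theta(n2^n)$. Moreover, $2^n$ queries suffice there: one repeatedly submits the set of worlds not yet returned.

## 4 The Approach

Our upper bounds use the canonical relation of [11]. In the present setting, it can be written as
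$$x\preceq y\quad\text{iff}\quad x\in c(\langle x,y\rangle)\ \text{ or }\ y\notin c(\langle x,y\rangle).\tag{2}$$
Parts (a) and (b) of the next lemma are due to [11], where (b) is called *min-retractivity*. We include the short proof.

**Lemma 1 (canonical relation).** *Let $c$ be a policy and $X$ a nonempty definable set.*

*(a) The relation $\preceq$ is total, and $c(X)=\min(X,\preceq)$.*

*(b) If $x\in c(X)$, $y\in X$ and $y\preceq x$, then $y\in c(X)$.*

*(c) If $\preceq$ is not transitive on a three-element set $T\subseteq X$, then $T\cap c(X)=\emptyset$.*

*Proof.* Totality is immediate from (2). Let $x\in c(X)$ and $y\in X$. By (P3), $c(\langle x,y\rangle)=c(X)\cap\langle x,y\rangle$. Thus $x\preceq y$, and $y\preceq x$ holds exactly if $y\in c(X)$. Since $c(X)\ne\emptyset$, this proves (a) and (b).

For (c), write $T=\{u,v,w\}$ with $u\preceq v\preceq w\prec u$. If one of these worlds is in $c(X)$, then all three are, by (b). But then (a) gives $u\preceq w$, a contradiction. ∎

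By (a), there are at most $3^{\binom N2}$ policies on $N$ worlds. For arbitrary logics, this is essentially optimal. If the definable sets are $\Omega$ and the sets of size at most two, and $\mathcal K$ is complete, then each total relation on the $N-1$ non-models of $\mathcal K$ gives a different policy.

In the usual fragments, many larger sets are definable, and (c) is a severe constraint: whenever an input admits a cycle, it must also admit a better world. Our lower bounds all supply these better worlds in the same way.

**Definition 3 (layering, switch).** A *layering* is a finite sequence of pairs $(A_i,B_i)$ of possibly empty sets that together partition $\Omega$. The *first layer* of a nonempty set $X$ is the least $i$ such that $X$ meets $A_i\cup B_i$.

The layering is *separated* if every definable set with first layer $i$ that meets both $A_i$ and $B_i$ contains exactly one world from each. A *switch* is a pair $(a,b)\in A_i\times B_i$ such that $\langle a,b\rangle$ has first layer $i$.

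**Lemma 2 (independent switches).** *Let $\mathbb L$ be a fragment and $[\![\mathcal K]\!]=\{\omega_0\}$. If a separated layering has $e$ switches whose closure omits $\omega_0$, then $\operatorname{bits}(\mathbb L,\mathcal K)\ge e$.*

*Proof.* Fix a linear order on $\Omega$. Let $\sigma$ select one of the two worlds from each of the $e$ switches. We define a policy $c_\sigma$ whose values are singletons.

If $\omega_0\in X$, choose $\omega_0$. Otherwise, let $i$ be the first layer of $X$ and put $T=X\cap(A_i\cup B_i)$.

- If $T$ meets both $A_i$ and $B_i$, then $T=\{a,b\}$. Since $\langle a,b\rangle\subseteq X$, this is one of the $e$ switches. Choose the world selected by $\sigma$.
- Otherwise, choose the least world of $T$ in the fixed order.

Conditions (P1) and (P2) are clear. For (P3), let $Y\subseteq X$ contain the world chosen from $X$. If this world is $\omega_0$, it is also chosen from $Y$. If not, $Y$ has first layer $i$ and meets it in a subset of $T$ containing the chosen world. In both cases above, the choice is unchanged.

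Finally, $c_\sigma(\langle a,b\rangle)$ reveals the selection at $(a,b)$. So the $2^e$ policies are distinct. ∎

The weakest fragment gives a first application.

**Proposition 3.** *If the sentences of $\mathbb L$ are just the literals and $\mathcal K$ is complete, then $\operatorname{bits}(\mathbb L,\mathcal K)=(3+o(1))^n$.*

*Proof.* The nonempty definable sets are the $3^n$ subcubes. If a subcube $X$ is split into two halves $X_0,X_1$ along an atom, (P3) shows that $c(X)$ is $c(X_0)$, $c(X_1)$ or their union. Hence $\operatorname{bits}\le3^n\log 3$.

For the lower bound, fix an atom $p$ and let $m=n-1$. For $0\le i\le m$, let $A_i$ consist of the worlds without $p$ that have $i$ atoms. Let $B_i$ consist of the worlds with $p$ and $m-i$ further atoms. A subcube has a unique smallest and a unique largest world in each half that it meets, so this layering is separated.

If $u\subseteq v$, $p\notin v$ and $|u|+|v|=m$, then $(u,v\cup\{p\})$ is a switch. The number of these pairs is the central, and largest, coefficient of $(1+t+t^2)^m$, which is at least $3^m/(2m+1)$. Their closures are distinct subcubes, and only $2^n$ subcubes contain the model of $\mathcal K$. Lemma 2 completes the proof. ∎

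## 5 The Counting Theorem for Horn Logic

Our argument needs only the following features of Horn logic.

**Definition 4 (Horn-like).** A fragment is *Horn-like* if:

- (H1) Every definable set is closed under $x\cap y$.
- (H2) All implications $p\to q$ between atoms are expressible.
- (H3) Either all clauses $\neg p\vee\neg q$ are expressible, or every definable set is closed under $x\cup y$.

Examples are Horn logic, the logic of Horn clauses with at most $k$ literals for any $k\ge2$, and the logic of literals and implications between atoms.

**Theorem 4.** *Let $\mathbb L$ be a Horn-like fragment over $n$ atoms, and let $\mathcal K$ be complete. As $n\to\infty$, both $\operatorname{bits}(\mathbb L,\mathcal K)$ and $\operatorname{queries}(\mathbb L,\mathcal K)$ are*
$$\Theta\!\left(4^n/\sqrt n\right),$$
*with absolute constants. The upper bounds hold for every $\mathcal K$. The lower bound on queries holds even if the policy is promised to be transitive.*

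We first construct many independent switches. Then we show that every policy can be recovered by merging sorted chains. Both steps use a well-known fact.

**Observation 1.** *In a Horn-like fragment, every nonempty set $\Lambda$ of worlds closed under $\cap$ and $\cup$ is definable. In particular, nonempty chains are definable, and $\langle x,y\rangle\subseteq\{x,y,x\cap y,x\cup y\}$.*

To see this, let $z$ satisfy all literals and implications valid in $\Lambda$. Then $z$ includes the least member of $\Lambda$. For each $p\in z$, there is a least member of $\Lambda$ containing $p$, and $z$ includes it too. So $z$ is the union of these members and belongs to $\Lambda$.

### 5.1 From Switches to Policies

**Proposition 5.** *Let $\mathbb L$ be Horn-like, $n\ge2$, and $[\![\mathcal K]\!]=\{\omega_0\}$. Then both $\operatorname{bits}(\mathbb L,\mathcal K)$ and the worst-case number of queries needed to identify a transitive policy are at least*
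$$\binom{2n-4}{n-2}-3^{n+1}.$$

*Proof.* Fix two atoms $p,q$. For $0\le i\le n-2$, put
$$A_i=\{x: p\in x,\ q\notin x,\ |x|=i+1\},\qquad B_i=\{x: q\in x,\ p\notin x,\ |x|=i+1\}.$$
Let $A_{n-1}$ contain all remaining worlds, and let $B_{n-1}=\emptyset$.

For $i\le n-2$, the intersection of two distinct worlds of $A_i$ lies in some $A_j$ with $j<i$. The same holds for $B_i$. By (H1), we obtain:

$(*)$ A definable set with first layer $i\le n-2$ contains at most one world from $A_i$ and at most one from $B_i$.

So the layering is separated. For $(a,b)\in A_i\times B_i$, both $a\cap b$ and $a\cup b$ lie in the last layer. By Observation 1, $(a,b)$ is a switch. The number of switches is therefore
$$\sum_i\binom{n-2}{i}^2=\binom{2n-4}{n-2}.$$
Each of the conditions $\omega_0\in\{a,b\}$, $\omega_0=a\cap b$ and $\omega_0=a\cup b$ holds for at most $3^n$ switches. Thus the number $e$ of switches whose closure omits $\omega_0$ is at least the stated bound. Lemma 2 gives the claim on bits.

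For queries, consider the policies from the proof of Lemma 2. Let $c_0$ select the first component of every switch, and let $c_s$ differ from it only at the switch $s=(a,b)\in A_i\times B_i$.

These policies are transitive. For $c_0$, list $\omega_0$ first and the other worlds in the order $A_0,B_0,A_1,B_1,\dots$, using the fixed linear order on the last layer. By $(*)$, the order inside the other sets is irrelevant. For $c_s$, put $a$ last in $A_i$ and $b$ first in $B_i$, and then exchange these two worlds.

Now answer all queries according to $c_0$. Each answer depends on at most one switch. After fewer than $e$ queries, some $c_s$ is still consistent with all answers. ∎

**Example 1.** Take Horn logic over $p,q,r,s$, with $\omega_0=\{p,q,r,s\}$. The four comparisons between $A_1$ and $B_1$ can be set independently. One setting gives the cycle
$$\{p,r\}\prec\{q,r\}\prec\{p,s\}\prec\{q,s\}\prec\{p,r\}.$$
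Every Horn base satisfied by these four worlds is also satisfied by $\{p\}$, which lies in an earlier layer.

### 5.2 From Policies to Sorted Chains

We partition $\Omega\times\Omega$ into rectangles in which unions and intersections are easy to control. Split the atoms into sets $I,J$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. To a pair $(x,y)$, associate
$$F=I\setminus y,\qquad G=J\cap x,\qquad x_0=x\setminus F,\qquad y_0=y\setminus G.$$
Changing $x$ inside $F$ or $y$ inside $G$ changes none of these four sets. The pairs with the same four sets therefore form a *cell* $\mathcal X\times\mathcal Y$, where
$$\mathcal X=\{x_0\cup U:U\subseteq F\},\qquad\mathcal Y=\{y_0\cup V:V\subseteq G\}.$$

Every $x\in\mathcal X$ includes $G$, and every $y\in\mathcal Y$ avoids $F$. So $E=y\setminus x$ is constant on the cell. Writing $x^+=x\cup E$ and $y^-=y\setminus E$, we have
$$x\cup y=x^+,\qquad x\cap y=y^-\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.\tag{3}$$
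Thus the union depends only on $x$, and the intersection only on $y$.

For the next two lemmas, fix a Horn-like fragment, a cell with $E\ne\emptyset$, and chains $C\subseteq\mathcal X\setminus\{x_0\}$ and $D\subseteq\mathcal Y$. These chains are disjoint.

The *companion* of $y\in D$ is $y^-$. If all definable sets are closed under $\cup$, the companion of $x\in C$ is $x^+$. Otherwise, the members of $C$ have no companions.

**Lemma 6 (closure).** *For nonempty $C'\subseteq C$ and $D'\subseteq D$, the least definable superset of $C'\cup D'$ consists of these worlds and their companions.*

*Proof.* By (3), every definable superset contains the companions.

Conversely, $H=\{y^-:y\in D'\}\cup C'$ is a chain of sets disjoint from $E$. Hence $\Lambda=H\cup\{z\cup E:z\in H\}$ is closed under $\cap$ and $\cup$, and is definable. If the members of $C$ have companions, $\Lambda$ is the required set.

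Otherwise, choose $p\in E$ and an atom $q\in F$ belonging to the least member of $C$. Such a $q$ exists because $x_0\notin C$. By (H3), $\neg p\vee\neg q$ is expressible. It removes from $\Lambda$ exactly the worlds $x^+$ with $x\in C'$. ∎

Now fix a policy $c$ with canonical relation $\preceq$. Call $z\in C\cup D$ *live* unless it has a companion $z'$ with $z'\prec z$.

**Lemma 7 (local transitivity).**

*(a) Let $x\in C$ and $y\in D$. If one of them is not live, then $c(\langle x,y\rangle)$ is determined by the restriction of $\preceq$ to pairs comparable under inclusion.*

*(b) The relation $\preceq$ is a total preorder on the live members of $C\cup D$.*

*Proof.* (a) Let $z\in\{x,y\}$ not be live. Its companion lies in $\langle x,y\rangle$, so $z\notin c(\langle x,y\rangle)$. The set $H=\langle x,y\rangle\setminus\{z\}$ is a chain and hence definable. By (P3) and Lemma 1(a),
$$c(\langle x,y\rangle)=c(H)=\min(H,\preceq).$$

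(b) Suppose $\preceq$ is not transitive on a set $T$ of three live worlds. If $T\subseteq C$ or $T\subseteq D$, then $T$ is definable, and Lemma 1(c) gives $c(T)=\emptyset$, which is impossible.

Otherwise, by Lemma 6, $T$ and its companions form a definable set $Z$. By Lemma 1(c), $c(Z)$ avoids $T$. So it contains the companion $z'$ of some $z\in T$. Since $z$ is live, $z\preceq z'$. Lemma 1(b) now yields $z\in c(Z)$, a contradiction. ∎

**Proposition 8.** *In a Horn-like fragment, every policy, for any $\mathcal K$, can be identified with at most*
$$Q=4^{n+1}/\sqrt n+2\cdot12^{n/2}$$
*queries. Moreover, $\operatorname{bits}(\mathbb L,\mathcal K)\le4Q$.*

*Proof.* By Lemma 1(a), it suffices to recover $\preceq$. A query $\langle x,y\rangle$ determines the relation between $x$ and $y$ in both directions, and we use only such queries.

First, query all pairs with $y\subseteq x$, and more generally all pairs $(x,y)$ with $(x\setminus y)\cap I=\emptyset$. This takes at most $3^{|I|}4^{|J|}\le 2\cdot12^{n/2}$ queries. It settles all pairs comparable under inclusion, all cells with $E=\emptyset$, and the pairs with $x=x_0$ in the other cells.

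Consider a remaining cell. The subsets of a $k$-element set can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains [2]. Partition $\mathcal X$ and $\mathcal Y$ in this way, and delete $x_0$ from its chain.

For each pair of chains $C\subseteq\mathcal X$ and $D\subseteq\mathcal Y$, we already know which members are live, and we know $\preceq$ within $C$ and within $D$. Lemma 7(a) settles the pairs with a member that is not live. By Lemma 7(b), it remains to merge two sorted lists. Contract the ties within each list. Then repeatedly compare the two heads and remove the better one, or both if they are tied. This takes at most $|C|+|D|$ queries.

Summing over all pairs of chains, the cell costs at most
$$|\mathcal X|\binom{|G|}{\lfloor|G|/2\rfloor}+|\mathcal Y|\binom{|F|}{\lfloor|F|/2\rfloor}\le|\mathcal X||\mathcal Y|\left(\frac1{\sqrt{|G|+1}}+\frac1{\sqrt{|F|+1}}\right).$$
The sum over all cells is at most $4^n$ times the expectation of the last bracket for a uniformly random pair $(x,y)$.

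Each of $|F|$ and $|G|$ is a binomial variable $Z$ with success probability $1/2$ and $k\ge\lfloor n/2\rfloor$ trials. For such a variable,
$$\mathbb E\,\frac1{Z+1}=\frac{2-2^{-k}}{k+1}\le\frac4n.$$
By Jensen's inequality, the bracket has expectation at most $4/\sqrt n$. This proves the bound $Q$.

Every set queried has at most four worlds, so each query has fewer than $16$ possible answers. Hence there are at most $16^Q$ policies. ∎

Since $\binom{2n-4}{n-2}=\Theta(4^n/\sqrt n)$, Propositions 5 and 8 together establish Theorem 4.

## 6 Krom Logic and Affine Logic

In this section, $\beta(x,y,z)$ denotes $\operatorname{maj}(x,y,z)$ in Krom logic and $x+y+z$ in affine logic. In both logics, all sets $\{x,y\}$ and $\{x,y,z,\beta(x,y,z)\}$ are closed under $\beta$ and hence definable.

Every comparison between two worlds can thus be observed by a single revision. Nevertheless, policies carry exponentially less information than in Horn logic.

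**Theorem 9.** *Let $\mathbb L$ be Krom logic or affine logic over $n$ atoms, and let $\mathcal K$ be complete. For all sufficiently large $n$,*
$$2.6^n\le\operatorname{bits}(\mathbb L,\mathcal K)\le3.997^n.$$
*The upper bound holds for every $\mathcal K$.*

We obtain the lower bound from a random layering and the upper bound from the polynomial method.

### 6.1 From Random Layers to Policies

**Proposition 10.** *For Krom or affine logic, complete $\mathcal K$ and large $n$, we have $\operatorname{bits}(\mathbb L,\mathcal K)\ge2.6^n$.*

*Proof.* Let $m$ be the largest multiple of $20$ below $n$. Fix a set $V$ of $m$ atoms and an atom $p\notin V$. Put
$$t=\tfrac{9m}{20},\qquad s=\tfrac{3m}{20},\qquad R=\binom m{t+s},\qquad S=\binom ts.$$
For disjoint $I,J\subseteq V$ of size $t$, define
$$A(I,J)=\{J\cup U:U\subseteq I,\ |U|=s\},$$
$$B(I,J)=\{I\cup U\cup\{p\}:U\subseteq J,\ |U|=s\}.$$
All these worlds have exactly $t+s$ atoms in $V$.

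Take distinct $a=J\cup U$ and $a'=J\cup U'$ in $A(I,J)$, and take $b\in B(I,J)$. Then $\operatorname{maj}(a,a',b)$ has $t+|U\cup U'|$ atoms in $V$, and $a+a'+b$ has $t+s-|U\mathbin{\triangle}U'|$. Neither number equals $t+s$. The same holds with the roles of the two sets exchanged.

Choose $M=\lceil R/(4S)\rceil$ pairs $(I_i,J_i)$ independently and uniformly at random. For $1\le i\le M$, put
$$A_i=A(I_i,J_i)\setminus\bigcup_{1\le j<i}A(I_j,J_j),$$
and define $B_i$ likewise. Let $A_0$ contain all remaining worlds, and let $B_0=\emptyset$.

This layering is separated. Indeed, if a definable set meets both $A_i$ and $B_i$ and contains two worlds from one of them, then applying $\beta$ gives a member in $A_0$. Since pairs are definable, every element of $A_i\times B_i$ is a switch.

By symmetry, a fixed $(t+s)$-subset of $V$ lies in a random $A(I,J)$ with probability $S/R$, and similarly for $B(I,J)$. Given $(I_i,J_i)$, each of its $S^2$ pairs therefore survives in $A_i\times B_i$ with probability at least $1-2(M-1)S/R\ge1/2$. So some outcome has at least $MS^2/2\ge RS/8$ switches. At most $2^n$ of them contain the model of $\mathcal K$. Finally,
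$$RS\ge\frac{2^{(h(3/5)+\frac9{20}h(1/3))m}}{(m+1)^2}\ge\frac{2^{1.384m}}{(m+1)^2},$$
whereas $\log2.6<1.379$. The claim follows from Lemma 2. ∎

### 6.2 From Policies to Polynomials

The next lemma says that, in any asymmetric relation, most points can be distinguished from all better points by a polynomial of fairly low degree. It does not assume transitivity. All polynomials are multilinear over $\mathbb F_2$.

**Lemma 11 (isolation).** *Let $\prec$ be an asymmetric relation on $\mathbb F_2^k$, and let $0\le d<k$ be an integer. Call $x$ $d$-isolated if some polynomial $f$ of degree at most $d$ has $f(x)=1$ and $f(z)=0$ for all $z\prec x$. At most $\binom{k}{\le k-d-1}^2$ points are not $d$-isolated.*

*Proof.* Let $x$ not be $d$-isolated. On the space of polynomials of degree at most $d$, evaluation at $x$ is then a linear combination of evaluations at points $z\prec x$. So there is a function $g_x:\mathbb F_2^k\to\mathbb F_2$ that has $g_x(x)=1$, is supported in $\{x\}\cup\{z:z\prec x\}$, and is orthogonal to all these polynomials.

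By Reed–Muller duality [16, Ch. 13], the functions orthogonal to all polynomials of degree at most $d$ are exactly those of degree at most $k-d-1$. Hence the matrix $(g_x(x'))$, indexed by the non-isolated points, has rank at most $\rho=\binom{k}{\le k-d-1}$.

By asymmetry, the entrywise product of this matrix with its transpose is the identity matrix. An entrywise product of two matrices of rank at most $\rho$ has rank at most $\rho^2$. ∎

We count by induction on $n$. Let $m=n-1\ge1$. Split $\Omega$ into halves $A$ and $B$, in which the last atom is false and true, respectively. Each half is a copy of $\mathbb F_2^m$.

Suppose that $\preceq$ is known within $A$ and within $B$. For $y\in B$ and distinct $x,x'\in A$, put $w=\beta(x,x',y)$. Call $\{x,x'\}$ *blocked for $y$* if

- $w\prec x$ and $w\prec x'$, in Krom logic, where $w\in A$;
- $w\prec y$, in affine logic, where $w\in B$.

This notion depends only on the known part of $\preceq$. Let $\alpha_y$ be the largest size of a subset of $A$ all of whose pairs are blocked for $y$.

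**Lemma 12 (extension).** *At most $2^{2n\sum_y\alpha_y}$ policies induce the given relations within $A$ and $B$.*

*Proof.* Consider such a policy. If $\preceq$ is not transitive on $\{x,x',y\}$, then Lemma 1(c) shows that $w$ lies outside this triple and that $c(\{x,x',y,w\})=\{w\}$. By Lemma 1(b), $w$ is strictly better than all three. Thus $\preceq$ is transitive on $\{x,x',y\}$ whenever $\{x,x'\}$ is not blocked for $y$.

Fix $y$. For distinct $x,x'\in A$, draw an arc from $x$ to $x'$ if $x\preceq x'$ and the pair is not blocked. The two sets
$$\{x\in A:x\preceq y\}\qquad\text{and}\qquad\{x\in A:x\prec y\}$$
are closed under predecessors in this digraph. Together they determine all comparisons between $y$ and $A$.

A set closed under predecessors is determined by any inclusion-minimal subset that generates it under taking predecessors. Such a subset spans no arc. By totality, all its pairs are blocked, so it has at most $\alpha_y$ elements. Each of our two sets therefore has at most $(2^m+1)^{\alpha_y}\le2^{n\alpha_y}$ possibilities. Multiplying over $y$ proves the claim. ∎

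**Lemma 13 (blocked sets).** *In both logics, $\sum_{y\in B}\alpha_y\le3\cdot4^me^{-0.0008m}$.*

*Proof.* We use (1) and $h(0.1)<0.47$.

*Affine logic.* Apply Lemma 11 to $B$ with $d=\lfloor0.9m\rfloor$. At most $2^{0.94m}$ worlds $y$ are not $d$-isolated, and each has $\alpha_y\le2^m$.

For any other $y$, take an isolating polynomial $f$. On a set whose pairs are all blocked for $y$, the matrix $(f(x+x'+y))_{x,x'}$ is the identity. We bound its rank as Croot, Lev and Pach do [3]. Each monomial of $f(x+x'+y)$ has degree at most $0.45m$ in $x$ or in $x'$. Grouping the monomials by this low-degree factor gives
$$\alpha_y\le2\binom{m}{\le0.45m}\le2\cdot2^me^{-0.005m}.$$
The sum is thus at most $2^{1.94m}+2\cdot4^me^{-0.005m}$, which is within the claimed bound.

*Krom logic.* Let $d=\lfloor0.48m\rfloor$. For $(x,y)\in A\times B$, let $k$ be the number of atoms among the first $m$ on which $x$ and $y$ differ. Let $H_{x,y}\subseteq A$ be the $k$-dimensional subcube obtained from $x$ by varying these atoms. The map $x'\mapsto\operatorname{maj}(x,x',y)$ is the coordinate projection of $A$ onto $H_{x,y}$.

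Call $(x,y)$ *good* if some polynomial $f_{x,y}$ on $H_{x,y}$ of degree at most $d$ equals $1$ at $x$ and vanishes at all $z\in H_{x,y}$ with $z\prec x$.

Fix $y$ and a set $T\subseteq A$ whose pairs are all blocked for $y$. For each $x\in T$ with $(x,y)$ good, the function
$$x'\mapsto f_{x,y}(\operatorname{maj}(x,x',y))$$
has degree at most $d$, equals $1$ at $x$, and vanishes on $T\setminus\{x\}$. These functions are linearly independent, so there are at most $\binom m{\le d}$ such $x$. Hence $\sum_y\alpha_y$ is at most
$$2^m\binom m{\le d}\le4^me^{-0.0008m}$$
plus the number of pairs that are not good. We count these according to $k$.

- If $k\le d$, the indicator function of $x$ shows that the pair is good.
- At most $4^me^{-0.0008m}$ pairs have $k>0.52m$.
- If $d<k\le0.52m$, then $k>0.48m$ and $k-d-1<0.04m<0.1k$. The pairs with a given subcube $H_{x,y}=H$ correspond bijectively to the points $x\in H$. By Lemma 11, the fraction that are not good is at most $2^{-0.06k}\le e^{-0.0008m}$.

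Adding the contributions proves the claim. ∎

**Proposition 14.** *For Krom or affine logic, any $\mathcal K$ and large $n$, we have $\operatorname{bits}(\mathbb L,\mathcal K)\le3.997^n$.*

*Proof.* Let $\ell_n$ be the logarithm of the number of policies for an inconsistent prior base. For such a base (P2) is vacuous, so this counts all policies.

The restriction of a policy to either half is a policy over $n-1$ atoms, and it determines $\preceq$ within that half. Since $4e^{-0.0008}<3.9969$, Lemmas 12 and 13 give
$$\ell_n\le2\ell_{n-1}+6n\cdot3.9969^{\,n-1}.$$
Therefore $\ell_n=O(n\cdot3.9969^n)$. ∎

Propositions 10 and 14 together establish Theorem 9.

### 6.3 Fragments Given by Closure Properties

For a fixed set $\mathcal F$ of Boolean functions, let $\mathbb L^{\mathcal F}_n$ have as sentences all formulas over $n$ atoms whose model sets are closed under coordinatewise application of $\mathcal F$. For $n\ge2$, literals and implications are expressible exactly when every $f\in\mathcal F$ is monotone and *idempotent*, meaning $f(t,\dots,t)=t$. Our theorems cover all these fragments.

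**Corollary 15.** *Let $\mathcal F$ consist of monotone idempotent functions. Then $\mathbb L_n^{\mathcal F}$ has the definable sets of full propositional logic for all $n$, or those of Krom logic for all $n$, or else $\operatorname{bits}(\mathbb L_n^{\mathcal F},\mathcal K)=\Theta(4^n/\sqrt n)$ for complete $\mathcal K$.*

*Proof.* By Post's classification [18], a clone of monotone idempotent Boolean functions consists of projections, is generated by $\operatorname{maj}$, or contains $\wedge$ or $\vee$. The first two cases give the two named logics. By complementing all worlds, we may assume in the last case that the clone generated by $\mathcal F$ contains $\wedge$. Then (H1) and (H2) hold.

Suppose that $\neg p\vee\neg q$ is not expressible. Then some $f\in\mathcal F$ maps a sequence of tuples from $\{00,10,01\}$ to $11$. Replacing these tuples by $x\cap y$, $x$ and $y$, respectively, we see that $f$ produces $x\cup y$. So every definable set is closed under $\cup$. Hence (H3) holds, and Theorem 4 applies. ∎

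## 7 Representation by Total Preorders

The counts show that total preorders describe only a vanishing part of AGM revision in these logics.

**Corollary 16.** *Let $\mathcal K$ be complete. The fraction of its policies that are transitive is $2^{-\Theta(4^n/\sqrt n)}$ in a Horn-like fragment. It is at most $2^{-\Omega(2.6^n)}$ in Krom logic and in affine logic.*

*Proof.* There is at least one transitive policy, and there are at most $2^{n2^n}$. Apply Theorems 4 and 9. ∎

One might still hope to explain non-transitive revision as a compromise between a few transitive agents. Majority voting is a natural candidate, since it produces total relations with cycles. In Horn logic, exponentially many agents are needed, however their views are combined.

**Corollary 17.** *Let $\mathbb L$ be Horn-like and $\mathcal K$ complete.*

*(a) If a map from $k$-tuples of total preorders on $\Omega$ to policies reaches at least half of the policies for $\mathcal K$, then $k=\Omega(2^n/n^{3/2})$.*

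*(b) Every policy is minimization with respect to the weak majority relation of $O(2^n/n)$ linear orders on $\Omega$.*

*Proof.* There are at most $2^{kn2^n}$ tuples, so $kn2^n\ge\operatorname{bits}(\mathbb L,\mathcal K)-1$. Theorem 4 gives (a).

Erdős and Moser [10] proved that every asymmetric relation on $N$ points is the strict majority relation of $O(N/\log N)$ linear orders. Applying this to the strict part of the canonical relation gives (b), by Lemma 1(a). ∎

Requiring transitivity shortens the description of a Horn policy from $\Theta(4^n/\sqrt n)$ to $O(n2^n)$ bits. By Theorem 4, however, it reduces the worst-case number of queries by at most a constant factor.

## 8 Related Work

The closest work is that of Falakh, Rudolph and Sauerwald [11] and the corrected and extended treatment [12] that supersedes it. The framework, the canonical relation and min-retractivity are theirs. Their representation theorem implies the bound $\operatorname{bits}=O(4^n)$, and the critical loops of [12] determine whether a logic has any non-transitive operator. We know of no earlier improvement of this upper bound for Horn, Krom or affine logic, nor of a lower bound exceeding the number of total preorders.

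Delgrande and Peppas [4] discovered cyclic Horn revision. They exclude it by an acyclicity postulate, which Delgrande, Peppas and Woltran [5] extend to a general setting. Yaggie and Turán [21] show that Horn revision by total preorders has no finite characterization in their language of postulates. Corollary 16 measures how much is excluded. Peppas, Williams and Antoniou [14] address the cost of specifying revision by designing operators with compact representations, whereas we consider all operators allowed by the postulates.

Condition (P3) is Arrow's choice axiom. Echenique [7] counts choice functions under a different condition, substitutability, with all subsets available as inputs. The counting argument in Corollary 17(a) follows Stearns [20].

Several proof ideas come from combinatorics. Hansel [13] used chain partitions to count monotone Boolean functions, and Erdős and Kleitman [9] used products of chains in extremal set theory. Section 6.2 uses the polynomial method of Croot, Lev and Pach [3] and Ellenberg and Gijswijt [8]. Its affine case is close in spirit to the bound of Pohoata and Zakharov [17] on skew corner-free sets. The last step of Lemma 11 is the fooling-set rank argument of Dietzfelbinger, Hromkovič and Schnitger [6].

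## 9 Conclusion

We measured how much freedom the AGM postulates leave for revising a complete base. In Horn logic, it amounts to $\Theta(4^n/\sqrt n)$ bits, so storing the whole non-transitive relation is within a factor $O(\sqrt n)$ of optimal. In Krom and affine logic, the relation can be compressed exponentially, though not to the size of a total preorder.

The amount of freedom is not monotone in expressive power. Its exponential growth rate is $3$ for literals and rises to $4$ when implications are added. It falls strictly between $2$ and $4$ with all binary clauses, and equals $2$ in full propositional logic.

We have not determined the leading constant in Theorem 4 or the exact growth rates in Theorem 9. It also remains open how the counts depend on a prior base that has many models.
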